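# HIGH-ORDER SEQUENTIAL UPPER APPROXIMATION FOR SEMIALGEBRAIC AND GLOBALLY SUBANALYTIC MULTIOBJECTIVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential upper approximation method of Fadil, Ghazi and Roubi for constrained multiobjective optimization, with subproblems solved globally. We assume that the data are continuous and definable in a polynomially bounded o-minimal structure, and that every approximation error lies between two positive multiples of the $q$-th power of the step. No convexity, minimax equality or constraint qualification is required. There is a finite threshold $q_0$ such that, for $q>q_0$, every generated sequence with a cluster point converges with Q-order at least $q/q_0$. Its limit is a local weak Pareto minimum relative to the closure of the strictly feasible set. For every rational $q>1$, a sequence with a cluster point still converges, and on a bounded domain its length has a bound independent of the starting point. Examples show that a threshold is necessary and that the linear growth of the order in $q$ is optimal.

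**Keywords.** High-order methods; Multiobjective minimization; O-minimal structures; Successive upper approximation methods; Superlinear convergence.

**2020 Mathematics Subject Classification.** 90C29, 65K05, 03C64.

## 1. INTRODUCTION

In multiobjective programming (MOP), several criteria are minimized over a common feasible set. When the data are nonconvex, one may replace each objective and constraint by an upper estimate built at the current point and solve the resulting problem. The iterates then stay feasible and no criterion deteriorates. For one objective, this idea goes back to Marks and Wright [17] and includes the moving balls method [3].

Fadil, Ghazi and Roubi [12] extend it to MOP. Their main result, [12, Theorem 5.2], assumes continuous, tangent approximations and a minimax equality. It states that cluster points satisfy a Fritz John condition, which becomes a KKT condition under a constraint qualification. It does not say whether the sequence converges, how fast, or whether a limit is a solution. Tuyen et al. [21] likewise obtain stationarity of cluster points for DC-type objectives. In the scalar case, Bolte and Pauwels [5] prove convergence of the moving balls iterates for tame data, and Xu et al. [22] treat an inexact variant. Both use the Mangasarian–Fromovitz condition.

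Approximations of higher order are studied by Nabou and Necoara [19] for scalar problems under a constraint qualification, and by Calderón et al. [7] for the complexity of MOP. With one objective, they are known to give higher-order stationarity [2, 8] and, for favourable Łojasiewicz exponents, superlinear rates [23]. Length bounds independent of the starting point are known for gradient curves [16], gradient sequences [15] and sweeping processes [9]. They concern families of sets indexed by one real parameter.

We keep the algorithm of [12]. We assume that the approximation errors are of exact order $q$ and that the data are continuous and definable in a polynomially bounded o-minimal structure. This covers semialgebraic data, and analytic data on a box. For a sequence with a cluster point, we obtain the following.

- If $q$ exceeds a threshold $q_0$, the sequence converges with Q-order at least $q/q_0$ to a local weak Pareto minimum relative to the closure of the strictly feasible set (Theorem 6.2). The minimum may be degenerate and nonisolated, and KKT multipliers need not exist.
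- For every rational $q>1$, the sequence converges. On a bounded domain, its length is bounded uniformly over starting points and over definable families of problems (Theorem 6.3). For smooth data and models on a compact convex domain, this gives an $O(K^{-(q-1)})$ Fritz John residual within $K$ iterations (Corollary 6.2).

The approximations may be nonconvex and nonsmooth. As in [12], the subproblems are solved globally, and our estimates count iterations only.

Section 2 fixes the problem and recalls the facts on definable sets that we need. Section 3 introduces approximations of order $q$. Section 4 proves a necessary and sufficient optimality condition and two error bounds. Section 5 bounds the variation of vector sublevel sets. The algorithm is analyzed in Section 6, and Section 7 examines the sharpness of the results.

## 2. DEFINABLE FRAMEWORK FOR MOP

We consider

$$\inf_{x\in X}\big[f(x):=(f_1(x),\dots,f_m(x))\big],\qquad X=\{x\in C\mid h_j(x)\le 0,\ j\in J\},\tag{P}$$

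where $I=\{1,\dots,m\}$ and $J=\{1,\dots,p\}$. The set $C\subset\mathbb R^n$ is closed but not necessarily convex, $X\neq\emptyset$, and all $f_i,h_j$ are continuous on $C$. Put

$$h:=\max_{j\in J}h_j,\qquad F_y(x):=\max_{i\in I}\{f_i(x)-f_i(y)\},\qquad Y:=\operatorname{cl}\{x\in C\mid h(x)<0\}.$$

If $p=0$, conditions on $h$ are void and $Y=C$. Inequalities between vectors, positive parts and logarithms are taken componentwise. We write $\mathbf 1=(1,\dots,1)$, $B(a,R)$ for an open ball, and $\Sigma_N$ for the unit simplex of $\mathbb R^N$.

**Definition 2.1.** A point $\bar x\in X$ is a *local weak Pareto minimum relative to $Y$* if no $x\in Y$ near $\bar x$ satisfies $F_{\bar x}(x)<0$.

When $X=Y$, this is the usual notion for (P). Constraints that are kept exact, such as equalities, should be included in $C$.

Fix an o-minimal structure on the real field [11]. We assume that it is *polynomially bounded*: each definable function of one variable is $O(t^N)$ at infinity for some $N$. The semialgebraic sets and the globally subanalytic sets are examples. The numbers $\lambda$ for which $t\mapsto t^\lambda$ is definable on $(0,\infty)$ form a field $\Lambda\supset\mathbb Q$.

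A family of sets or functions is *definable* if it is jointly definable in the variables and the parameters. A family of problems (P) is definable if the corresponding families of sets $C$ and of functions $f_i,h_j$ on $C$ are. For instance, all problems on boxes with given $n,m,p$ and polynomial data of degree at most $d$ form one definable family. A constant is *uniform* if it depends only on the family.

We use the following known facts.

**(F1)** Sets described by first-order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection. Each point in the closure of a definable set is the limit of a definable curve in that set [11].

**(F2)** For a definable family of curves defined on intervals, there is $\nu$ with the following property. Up to finitely many points, each domain is a union of at most $\nu$ disjoint open intervals on which the curve is $C^1$ with monotone coordinates [11].

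**(F3)** For a definable family $\varphi_a:(0,1)\to\mathbb R$, there is a finite set of exponents such that each $\varphi_a$ either vanishes near $0$ or satisfies $\varphi_a(t)\sim b\,t^\lambda$ as $t\downarrow0$, with $b\ne0$ and $\lambda$ in that set [11, 18].

**(F4)** Let $\mathbb R^*$ be a proper elementary extension of the structure, valued by its ring $\mathcal O$ of finite elements. The value group $\Gamma$ is an ordered $\Lambda$-vector space. The image in $\Gamma^d$ of a definable subset of $(\mathbb R^*_{>0})^d$ is a finite union of sets given by finitely many strict or weak linear inequalities, with coefficients in $\Lambda$ and constant terms in $\Gamma$ [10, Theorem B].

## 3. UPPER APPROXIMATION OF ORDER $q$ FOR MOP

Let $q>1$. We call $\mathscr U_i,\mathscr H_j$ *approximations of order $q$* if there are constants $0<c\le L$ such that, for all $x\in C$ and $y\in X$,

**(A)** $\ c\|x-y\|^q\le \mathscr U_i(x,y)-[f_i(x)-f_i(y)]\le L\|x-y\|^q$ for all $i\in I$;

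**(B)** $\ c\|x-y\|^q\le \mathscr H_j(x,y)-h_j(x)\le L\|x-y\|^q$ for all $j\in J$.

We set $\theta:=(L/c)^{1/q}\ge1$. These conditions prescribe the size of the errors, which [12] does not. On the other hand, the approximations need not be continuous, convex or definable. Upper estimates that satisfy only the right-hand inequalities acquire the left-hand ones when $c\|x-y\|^q$ is added.

**Example 3.1.** The functions

$$\mathscr U_i(x,y)=f_i(x)-f_i(y)+c\|x-y\|^q,\qquad \mathscr H_j(x,y)=h_j(x)+c\|x-y\|^q$$

have order $q$, with $\theta=1$. The case $q=2$ is [12, Example 3.1].

**Example 3.2.** Let $C$ be compact and convex, let $q\ge2$ be an integer, and let the data be $C^q$ near $C$. Denote by $T_y$ the Taylor polynomial of degree $q-1$ at $y$. All remainders are bounded in absolute value by $M_0\|x-y\|^q$ for some $M_0$. For $M>M_0$, the models

$$\mathscr U_i(x,y)=T_yf_i(x)-f_i(y)+M\|x-y\|^q,\qquad \mathscr H_j(x,y)=T_yh_j(x)+M\|x-y\|^q$$

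satisfy (A) and (B) with $c=M-M_0$ and $L=M+M_0$. Models of this kind are used in [7, 19]. For $q=2$ they are moving balls models.

**Example 3.3.** Suppose each function is a difference of convex functions, and linearize the subtracted part as in [12, Example 3.3]. If the subtracted parts are strongly convex with Lipschitz gradients, the approximations have order $2$. Strong convexity can be arranged by adding $\|x\|^2$ to both parts.

For $y\in X$, the approximating problem is

$$\min_{x\in X_y}\Big[\mathscr U_y(x):=\max_{i\in I}\mathscr U_i(x,y)\Big],\qquad X_y:=\{x\in C\mid \mathscr H_j(x,y)\le0,\ j\in J\}.\tag{$AP_y$}$$

Let $x_y$ be a global solution, and put $\Delta_y:=-\mathscr U_y(x_y)$ and $r_y:=\|x_y-y\|$.

**Proposition 3.1.** *The following assertions hold.*

(1) *$\Delta_y\ge0$, $\ F_y(x_y)+c\,r_y^q\le-\Delta_y$ and $h(x_y)+c\,r_y^q\le0$.*

(2) *If $z\in C$ and $h(z)+L\|z-y\|^q\le0$, then $-\Delta_y\le F_y(z)+L\|z-y\|^q$.*

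*Proof.* We have $y\in X_y$ and $\mathscr U_y(y)=0$, so $\Delta_y\ge0$. The rest of (1) follows from the lower bounds in (A) and (B). In (2), the upper bound in (B) gives $z\in X_y$. Hence $-\Delta_y\le\mathscr U_y(z)$, and (A) applies. □

We next add a slack variable. A power of an auxiliary variable is a familiar addition to a potential function; see [22, Section 2]. Here it enters the constraints as well. For $v\in\mathbb R^m$, let

$$S(v):=\{(x,s)\in C\times[0,\infty)\mid h(x)+cs^q\le0,\ \ f(x)+cs^q\mathbf 1\le v\}.\tag{3.1}$$

The distance to the empty set is $+\infty$.

**Proposition 3.2.** *Let $v=f(y)-\Delta_y\mathbf 1$. Then*

(1) *$(x_y,s)\in S(v)$ for $0\le s\le r_y$;*

(2) *$\operatorname{dist}((y,s),S(v))\ge s/(1+\theta)$ for all $s\ge0$.*

*Proof.* Item 1 follows from Proposition 3.1(1). For Item 2, let $(z,s')\in S(v)$. If $s'>\theta\|z-y\|$, then $L\|z-y\|^q<c(s')^q$, and Proposition 3.1(2) gives

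$$-\Delta_y<F_y(z)+c(s')^q\le-\Delta_y,$$

which is impossible. Therefore $s\le|s-s'|+\theta\|z-y\|\le(1+\theta)\|(y,s)-(z,s')\|$. □

## 4. OPTIMALITY CONDITIONS AND ERROR BOUNDS FOR MOP

In this section, (P) ranges over a definable family. We first show that a condition of finite order characterizes local minimality.

**Theorem 4.1.** *There is a uniform $N_0$ with the following property. Let $q>N_0$, $L>0$ and $\bar x\in X$. Then $\bar x$ is a local weak Pareto minimum relative to $Y$ if and only if*

$$\max\{F_{\bar x}(x),h(x)\}\ge-L\|x-\bar x\|^q\tag{4.1}$$

*for all $x\in C$ near $\bar x$.*

*Proof.* Let $G=\max\{F_{\bar x},h\}$, so that $G(\bar x)=0$. By continuity of $f$, local minimality relative to $Y$ is equivalent to $G\ge0$ on $C$ near $\bar x$. This implies (4.1).

Conversely, the nonnegative functions

$$\varphi(t)=-\min\{G(x)\mid x\in C,\ \|x-\bar x\|\le t\}$$

form a definable family, indexed by the problem and by $\bar x$. Let $N_0$ exceed all the exponents given by (F3). Inequality (4.1) yields $\varphi(t)\le Lt^q$ for small $t$. Since $q>N_0$, the function $\varphi$ vanishes near $0$. □

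The next lemma takes the place of a constraint qualification.

**Lemma 4.1.** *There is a uniform $N_1\ge1$ such that the following holds for each $\bar x\in Y$ and all sufficiently small $t>0$. For every $y\in Y$ with $\|y-\bar x\|\le1$, there is $z\in C$ with*

$$\|z-y\|\le t,\qquad F_y(z)\le t,\qquad h(z)\le-t^{N_1}.$$

*Proof.* If $p=0$, take $z=y$. Otherwise, let

$$\varphi(t)=\inf_{y\in Y,\ \|y-\bar x\|\le1}\ \max\{-h(z)\mid z\in C,\ \|z-y\|\le t,\ F_y(z)\le t\}.$$

Fix $t>0$. For each $y_0\in Y$, there is $z\in C$ with $h(z)<0$, $\|z-y_0\|<t$ and $F_{y_0}(z)<t$. The same $z$ serves for all $y$ near $y_0$. Compactness gives $\varphi(t)>0$. It remains to take $N_1\ge 1$ larger than all the exponents given by (F3). □

We also need to decrease all objectives at once by a short move. For $\bar x\in Y$, write

$$\rho(x):=\min_{i\in I}\{f_i(x)-f_i(\bar x)\}.$$

The length of the move must be controlled by this smallest gap, although the other gaps may be much larger. The proof adapts Kurdyka's curve argument [16] and the usual penalization proof of error bounds [14].

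**Lemma 4.2.** *There is a uniform $\gamma\in(0,1)$ such that each $\bar x\in Y$ has a neighborhood $V$ with the following property. If $x\in V\cap Y$ and $\rho(x)>0$, then $\rho(x)\le\|x-\bar x\|^\gamma$, and there is $y\in Y$ with*

$$F_x(y)\le-\rho(x),\qquad \|y-x\|\le\rho(x)^\gamma.$$

*Proof.* Subtracting constants, assume $f(\bar x)=0$. The function $t\mapsto\max\{\|f(x)\|\mid x\in C,\ \|x-\bar x\|\le t\}$ tends to $0$ with $t$. By (F3), the first inequality holds near $\bar x$ for every sufficiently small uniform $\gamma$.

Let $\mathcal N$ be the definable set of pairs $(z,\mu)\in Y\times\mathbb R^m_+$ such that $\mu_i=0$ whenever $f_i(z)\le0$, and such that for each $\varepsilon>0$,

$$\langle\mu,f(z')-f(z)\rangle+\|z'-z\|\ge-\varepsilon\|f(z')-f(z)\|\quad\text{for all }z'\in Y\text{ near }z.$$

Consider a definable curve $(z(t),\mu(t))$ in $\mathcal N$ with $z$ bounded, and put $v=f\circ z$. For small $t>0$, the curves $z$ and $v$ are $C^1$ with bounded monotone coordinates. Hence $\|\dot z\|$ and $\|\dot v\|$ are integrable near $0$. Taking $z'=z(t-s)$ and letting $s\downarrow0$ gives

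$$\sum_{l\in I}\mu_l\dot v_l\le\|\dot z\|.\tag{4.2}$$

Moreover,

$$v_l(0^+)\le0\quad\Longrightarrow\quad\mu_l\dot v_l\ge0\ \text{ for small }t.\tag{4.3}$$

Indeed, either $v_l\le0$ near $0$, so that $\mu_l=0$, or $v_l$ is positive with limit $0$, so that $\dot v_l\ge0$.

*Step 1. There is $\delta>0$ such that $\mu_if_i(z)\le1$ for all $i$ and all $(z,\mu)\in\mathcal N$ with $\|z-\bar x\|\le\delta$.*

Otherwise, (F1) gives an index $i$ and a definable curve in $\mathcal N$ with $z(t)\to\bar x$ and $\mu_iv_i>1$. By (4.2) and (4.3),

$$\dot v_i/v_i\le\mu_i\dot v_i\le\|\dot z\|.$$

This contradicts $\log v_i(t)\to-\infty$.

*Step 2. There is a uniform $\beta\in(0,1)$ such that, after decreasing $\delta$,*

$$\mu_i\le f_i(z)^{\beta-1}\quad\text{if }(z,\mu)\in\mathcal N,\ \|z-\bar x\|\le\delta,\ f_i(z)>0.\tag{4.4}$$

With $\delta$ as in Step 1 and $\sup\emptyset=0$, define

$$\varphi_i(t)=\sup\{\mu_i\mid(z,\mu)\in\mathcal N,\ \|z-\bar x\|\le\delta,\ f_i(z)=t\}\le1/t.$$

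We claim that $\varphi_i$ is integrable near $0$. If it does not vanish near $0$, choose a definable curve in $\mathcal N$ with $\|z-\bar x\|\le\delta$, $v_i(t)=t$ and $\mu_i\ge\varphi_i/2$. If $v_l(0^+)>0$, then $\mu_l$ is bounded near $0$ by Step 1, so $\mu_l\dot v_l$ is integrable. All other terms of (4.2) are nonnegative by (4.3). The claim follows.

Apply (F3) to the functions $\varphi_i$, indexed by the problem, by $\bar x$ and by the numbers $\delta$ admissible in Step 1. Only finitely many exponents occur, and by integrability they all exceed $-1$. Choose $\beta\in(0,1)$ with $\beta-1$ below all of them. Then $\varphi_i(t)\le t^{\beta-1}$ for small $t$, and continuity of $f$ gives (4.4).

*Step 3.* Let $x\in Y$ satisfy $\|x-\bar x\|\le\delta/2$ and $\rho=\rho(x)>0$. Put $w=f(x)-\rho\mathbf 1\ge0$ and $K=2m/\beta$. Let $y$ minimize the continuous coercive function

$$z\mapsto\|z-x\|+K\|(f(z)-w)_+\|^\beta$$

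over $Y$. Comparison with $z=\bar x$ gives $\|y-x\|\le\|\bar x-x\|$, so $\|y-\bar x\|\le\delta$. Comparison with $z=x$ gives $\|y-x\|\le K(\sqrt m\,\rho)^\beta$.

Suppose $b=(f(y)-w)_+\ne0$. The function $v\mapsto K\|(v-w)_+\|^\beta$ is then differentiable at $f(y)$, with gradient $\mu=K\beta\|b\|^{\beta-2}b$. Minimality of $y$ and $w\ge0$ imply $(y,\mu)\in\mathcal N$. If $b_i$ is the largest coordinate of $b$, then $0<b_i\le f_i(y)$ and

$$\mu_i\ge\frac{K\beta}{m}\,b_i^{\beta-1}\ge2f_i(y)^{\beta-1}.$$

This contradicts (4.4). Thus $f(y)\le w$. Taking $\gamma\le\beta/2$ and shrinking $V$ absorbs the constant in the bound on $\|y-x\|$. □

## 5. VARIATION OF SUBLEVEL SETS FOR MOP

This section is needed only for Theorem 6.3 and its corollary. For one objective, the variation of the sublevel sets is controlled by a single definable curve [4, 9, 16]. For several objectives, the levels follow a monotone path in $\mathbb R^m$ that need not be definable. We handle this in logarithmic coordinates.

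For a finite set $T\subset\Lambda^d$, a *$T$-polyhedron* is a set

$$\{\xi\in\mathbb R^d\mid\langle\tau,\xi\rangle\le b_\tau,\ \tau\in T\},\qquad b_\tau\in\mathbb R\cup\{+\infty\}.$$

The first lemma is a consequence of (F4). See [1] for related results on logarithmic limit sets.

**Lemma 5.1.** *For a definable family $A_a\subset(0,\infty)^d$, there are an integer $M$ and a finite set $T\subset\Lambda^d$ such that, for each $a$, some union $W$ of at most $M$ $T$-polyhedra satisfies*

$$\log A_a\subset W\subset\log A_a+[-M,M]^d.$$

*Proof.* The property persists when $M$ and $T$ are enlarged. Suppose that each pair $(M,T)$ fails for some parameter $a(M,T)$. Take an ultrafilter on the directed set of pairs that contains all tails, and form the ultrapower $\mathbb R^*$. It is nonarchimedean. The parameters $a(M,T)$ determine a definable set $A^*\subset(\mathbb R^*_{>0})^d$, and $D=\log A^*$ is internal.

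Up to reversal of the order, the logarithm identifies $\Gamma$ with the additive quotient $\mathbb R^*/\mathcal O$. Let $\pi$ be the quotient map. By (F4), $\pi(D)$ is a finite union of nonempty sets $G_l$. Each is given by finitely many inequalities $\langle\tau,\cdot\rangle\le\pi(b)$ or $\langle\tau,\cdot\rangle<\pi(b)$, with $\tau\in\Lambda^d$ and $b\in\mathbb R^*$.

Let $P_l(t)$ be given by the corresponding inequalities $\langle\tau,\xi\rangle\le b+t$. The inclusion $D\subset\bigcup_lP_l(t)$ holds for all positive infinite $t$. By underspill, it holds for some finite $t_0>0$.

We claim that each $\xi\in P_l(t_0)$ is at finite distance from $D$. Call an inequality of $G_l$ *tight* if $\langle\tau,\xi\rangle-b$ is finite. For the others, this number is negative infinite. If $g\in G_l$, then $g-\pi(\xi)$ solves the homogeneous system of the tight inequalities, strict ones remaining strict. By Fourier–Motzkin elimination, this system also has a solution $\eta\in\Lambda^d$. Then $\pi(\xi+t\eta)\in G_l$ for all sufficiently small positive infinite $t$. For all these $t$, we get $\operatorname{dist}(\xi,D)\le(\|\eta\|+1)t$, which proves the claim.

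By underspill again, $\bigcup_lP_l(t_0)\subset D+[-M_1,M_1]^d$ for a finite integer $M_1$, which we take at least equal to the number of sets $G_l$. Let $T_1$ collect the vectors $\tau$. By Łoś's theorem, the pair $(M_1,T_1)$ works for $a(M,T)$ for almost all $(M,T)$. One of these pairs is larger than $(M_1,T_1)$, a contradiction. □

Let $B=B(0,1)\subset\mathbb R^n$. Until Theorem 5.1, we fix a definable family of Lipschitz functions $u:B\times\mathbb R^m\to[0,1]$ such that

$$u(x,v)\text{ is 1-Lipschitz in }x\text{ and nondecreasing in each }v_j.\tag{5.1}$$

No common Lipschitz constant in $v$ is assumed. The set $\Omega$ where $u$ is differentiable is definable, and it has full measure by Rademacher's theorem.

Given $b\in\mathbb R^m$ and signs $\sigma_j=\pm1$, consider the orthant $O=\{v\mid\sigma_j(v_j-b_j)>0,\ j\in I\}$. For $(x,v)\in\Omega$ with $v\in O$, set

$$y_j(v)=\sigma_j\log|v_j-b_j|,\qquad w_j=|v_j-b_j|\frac{\partial u}{\partial v_j},\qquad \hat w_j=\frac{w_j}{\max\{1,w_1,\dots,w_m\}}.$$

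Then $y_j$ increases with $v_j$, $\ 0\le\hat w_j\le1$, and $(\partial u/\partial v_j)\,dv_j=w_j\,dy_j$.

**Lemma 5.2.** *There is a uniform $N_2$, independent of $O$, with the following property. Let $i\in I$, and let $(x^l,v^l)\in\Omega$ be finitely many points with $v^l\in O$, $v^l\le v^{l+1}$ and $y_i(v^{l+1})\ge y_i(v^l)+1$. Then*

$$\sum_l\hat w_i(x^l,v^l)\le N_2.$$

*Proof.* Discard the points where $\hat w_i=0$. On the part of $\Omega$ where $v\in O$ and $\hat w_i>0$, define

$$\Phi=(\log\hat w_i,y_1,\dots,y_m),$$

with coordinates numbered $0,\dots,m$. The images of $\exp\Phi$ form a definable family, so Lemma 5.1 provides $M$ and $T$. It suffices to bound the sum over the points whose images lie in one of the polyhedra, say $P$.

Add the coordinate vectors to $T$. For each choice of signs $\epsilon_\tau$, the cone $\{\eta\mid\epsilon_\tau\langle\tau,\eta\rangle\ge0,\ \tau\in T\}$ has finitely many generators in $\Lambda^{m+1}$. Let $E$ be the finite set of all these generators. Below, $\zeta\le0$ and the constants $K_1,K_2,K_3$ are uniform.

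*Step 1. Let $\eta\in E$ satisfy $\eta_1,\dots,\eta_m\ge0$. If the segment $\xi+[0,\ell]\eta$ lies in $P$ and its $0$-th coordinate is at least $\zeta$, then $\ell\eta_i\le K_1e^{-\zeta}$.*

By (F1), choose $(x(s),v(s))$ for $1\le s\le e^\ell$ such that

$$\|\Phi(x(s),v(s))-\xi-(\log s)\eta\|_\infty\le M.\tag{5.2}$$

After exponentiation, this condition involves only the definable powers $s^{\eta_j}$ and the parameters $e^{\xi_j}$. The curves can therefore be taken from one definable family. By (F2), the domain splits into at most $\nu$ intervals on which $x$, $v$ and $u(x,v)$ are $C^1$ with monotone coordinates.

On such an interval,

$$\sum_jw_j\dot y_j=\dot u-\langle\nabla_xu,\dot x\rangle\le|\dot u|+\|\dot x\|.$$

Dividing by $\max\{1,w_1,\dots,w_m\}$ gives

$$\hat w_i\dot y_i\le|\dot u|+\|\dot x\|+\sum_j(-\dot y_j)_+.$$

Each $y_j$ is monotone and within $M$ of a nondecreasing function, so it decreases by at most $2M$. The right-hand side thus has integral at most $1+2n+2mM$. Since $\hat w_i\ge e^{\zeta-M}$, the monotone function $y_i$ increases by at most $(1+2n+2mM)e^{M-\zeta}$. By (5.2), the increase of $\eta_i\log s$ exceeds this bound by at most $2M$. Summing over the intervals proves Step 1.

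*Step 2.* Let $\Pi(\zeta)$ be the set of $(\xi,\xi')\in P\times P$ with $\xi_0,\xi_0'\ge\zeta$ and $\xi_j\le\xi_j'$ for $j\in I$. We show that

$$\xi_i'-\xi_i\le K_2e^{-\zeta}\quad\text{on }\Pi(\zeta).\tag{5.3}$$

Choose a cone as above that contains $\xi'-\xi$, with positive signs for the coordinates $1,\dots,m$. By Carathéodory's theorem, $\xi'-\xi$ is a nonnegative combination of at most $m+1$ of its generators. Along the resulting polygonal path from $\xi$ to $\xi'$, every $\langle\tau,\cdot\rangle$ with $\tau\in T$ is monotone. The path therefore stays in $P$, with $0$-th coordinate at least $\zeta$. Step 1 applies to each segment and gives (5.3).

*Step 3.* Let $\xi^l$ be those images of the given points that lie in $P$, and let $\zeta_0=\max_l\xi_0^l\le0$. Then $\Pi(\zeta_0)\ne\emptyset$.

Hoffman's lemma [13] bounds the distance to a nonempty polyhedron by the largest violation of its inequalities, times a constant depending only on their matrix. For $\zeta\le\zeta_0$, a pair in $\Pi(\zeta)$ violates the inequalities of $\Pi(\zeta_0)$ by at most $\zeta_0-\zeta$. Only finitely many matrices occur, so (5.3) yields

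$$\xi_i'-\xi_i\le K_2e^{-\zeta_0}+K_3(\zeta_0-\zeta)\quad\text{on }\Pi(\zeta).$$

Apply this to the first and last $\xi^l$ with $\xi^l_0\ge\zeta$. Their $i$-th coordinates differ by at least $n(\zeta)-1$, where $n(\zeta)$ is the number of such points. Consequently,

$$\sum_le^{\xi_0^l}=\int_{-\infty}^{\zeta_0}e^\zeta n(\zeta)\,d\zeta\le\int_{-\infty}^{\zeta_0}e^\zeta\big[1+K_2e^{-\zeta_0}+K_3(\zeta_0-\zeta)\big]\,d\zeta\le1+K_2+K_3.\qquad\square$$

A suitable orthant comes from a standard Ramsey argument; compare [6].

**Lemma 5.3.** *For each integer $\ell\ge1$, there is an integer $R(\ell,m)$ with the following property. Any $R(\ell,m)+1$ points of $\mathbb R^m$ that increase strictly in every coordinate contain a subsequence of $\ell+1$ points, lying in some orthant $O$, along which each $y_j$ increases by at least $1$ at each step.*

*Proof.* Consider one coordinate, and color a triple $t<t'<t''$ according to whether $t'\le(t+t'')/2$. Ramsey's theorem gives a long monochromatic subsequence. For the first color, the distances to its first term at least double at each step. For the second, the distances to its last term at least halve. Take that term as $b_j$, discard it, and keep every second remaining term. Since $\log4>1$, this settles one coordinate. Repeat for the others. □

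**Proposition 5.1.** *There is a uniform $N_3$ such that, for all $v^0\le\dots\le v^K$ and all $x^k\in B$,*

$$V:=\sum_{k<K}\big[u(x^k,v^{k+1})-u(x^k,v^k)\big]\le N_3.$$

*Proof.* By continuity, we may assume that the $v^k$ increase strictly in every coordinate. By Fubini's theorem, an arbitrarily small common translation ensures that almost every point of each segment $\{x^k\}\times[v^k,v^{k+1}]$ lies in $\Omega$. Let $v(t)$ interpolate the $v^k$ linearly, and let $x(t)=x^k$ on $[k,k+1)$. Then

$$V=\int_0^K\langle\nabla_vu(x(t),v(t)),\dot v(t)\rangle\,dt,$$

and the integrand is nonnegative.

Fix an integer $\ell>4mN_2$, and suppose $V\ge R(\ell,m)$. Choose $R(\ell,m)+1$ times such that the integral between consecutive ones equals $1$. Lemma 5.3 gives an orthant $O$ and $\ell$ consecutive time intervals on which $v(t)\in O$. On each of them, the integral is at least $1$ and every $y_j$ increases by at least $1$.

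Call an interval *heavy* if it contains a time at which $(x(t),v(t))\in\Omega$ and $\max_jw_j\ge1$. At that time, $\hat w_i=1$ for some $i$. Apply Lemma 5.2 separately for each $i$ and each parity of the interval's index. It shows that at most $2mN_2$ intervals are heavy.

On the other intervals, $w=\hat w$ almost everywhere. Their number is therefore at most

$$\sum_{i\in I}\int\hat w_i\dot y_i\,dt\le\sum_{i\in I}\sum_{l\in\mathbb Z}\sup\{\hat w_i(x(t),v(t))\mid l\le y_i(v(t))<l+1\}\le2mN_2.$$

Here $t$ ranges over the times in the $\ell$ intervals for which $(x(t),v(t))\in\Omega$, and $\sup\emptyset=0$. The last inequality is Lemma 5.2, applied to even and odd $l$ separately.

Thus $\ell\le4mN_2$, a contradiction. We may take $N_3=R(\ell,m)$. □

**Theorem 5.1.** *Consider a definable family of nonempty closed sets $Z\subset\mathbb R^n$ and continuous maps $g:Z\to\mathbb R^m$, and put $Z(v)=\{z\in Z\mid g(z)\le v\}$. There is a uniform $N$ such that*

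$$\sum_{k<K}\min\{R,\operatorname{dist}(z^k,Z(v^{k+1}))\}\le NR$$

*whenever $v^0\ge\dots\ge v^K$ and the points $z^k\in Z(v^k)$, $k<K$, lie in one open ball of radius $R$.*

*Proof.* Adding translations and dilations to the parameters, we may assume that the ball is $B$. For $\lambda>0$, define

$$u_\lambda(x,v)=\sup_{z\in Z}\big[1-\|x-z\|-\lambda\|(g(z)-v)_+\|\big]_+.$$

These Lipschitz functions take values in $[0,1]$, satisfy (5.1), and form a definable family. Also $u_\lambda(z^k,v^k)=1$. Proposition 5.1, applied to the reversed sequence, gives

$$\sum_{k<K}\big[1-u_\lambda(z^k,v^{k+1})\big]\le N_3\quad\text{for all }\lambda>0.$$

A point $z$ with a positive value in the supremum satisfies $\|z-x\|\le1$ and $\|(g(z)-v)_+\|\le1/\lambda$. By compactness, $u_\lambda(x,v)\to1-\min\{1,\operatorname{dist}(x,Z(v))\}$ as $\lambda\to\infty$. Passing to the limit completes the proof. □

## 6. SEQUENTIAL UPPER BOUNDING ALGORITHM FOR MOP

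We now analyze the method of [12], with approximations of order $q$.

**Algorithm 1**

0. Take $x^0\in X$ and set $k=0$.
1. Compute a global solution $x^{k+1}$ of $(AP_{x^k})$.
2. Increase $k$ by one and go to Step 1.

In [12], the method stops when the optimal value is $0$. In that case $x^k$ solves its own subproblem, and we may continue with a constant sequence. Our statements concern any sequence generated by the algorithm. Such sequences exist, for example, if $C$ is compact and the approximations are lower semicontinuous in $x$.

Write $\Delta_k=\Delta_{x^k}$ and $r_k=\|x^{k+1}-x^k\|$. By Proposition 3.1(1), all iterates are feasible and

$$f(x^{k+1})+c\,r_k^q\mathbf 1\le f(x^k)-\Delta_k\mathbf 1.\tag{6.1}$$

We begin with a counterpart of [12, Theorem 5.2] that uses neither the minimax equality nor definability.

**Theorem 6.1.** *Assume (A) and (B), and let $\bar x$ be a cluster point of $\{x^k\}$. Then $\bar x\in X$, $f(x^k)$ decreases to $f(\bar x)$, and (4.1) holds for all $x\in C$.*

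*Suppose also that $C$ is convex and that the data have finite directional derivatives at $\bar x$, convex in the direction. Then there is $(\bar\alpha,\bar\beta)\in\Sigma_{m+p}$ such that $\bar\beta_jh_j(\bar x)=0$ for all $j\in J$ and*

$$\sum_{i\in I}\bar\alpha_if_i'(\bar x;x-\bar x)+\sum_{j\in J}\bar\beta_jh_j'(\bar x;x-\bar x)\ge0\quad\text{for all }x\in C.$$

*Proof.* The set $X$ is closed. By (6.1) and continuity, $f(x^k)$ decreases to $f(\bar x)$ and $\Delta_k\to0$.

Suppose that $x\in C$ violates (4.1). Along a subsequence converging to $\bar x$, we eventually have $h(x)+L\|x-x^k\|^q<0$. Proposition 3.1(2) then gives

$$-\Delta_k\le F_{x^k}(x)+L\|x-x^k\|^q.$$

The right-hand side has a negative limit along the subsequence, a contradiction.

Now let $C$ be convex and $x\in C$. The derivatives of all objectives and all active constraints in the direction $x-\bar x$ cannot all be negative. Otherwise, since $q>1$, the point $\bar x+t(x-\bar x)$ would violate (4.1) for small $t>0$. If finitely many finite convex functions are nowhere simultaneously negative on a convex set, then some convex combination of them is nonnegative there [20, Theorem 21.1]. This gives the multipliers. □

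Our main result shows that a sufficiently high order gives local optimality and superlinear convergence.

**Theorem 6.2.** *For every definable family of problems (P), there is a finite $q_0$ with the following property. Let (A) and (B) hold with $q>q_0$ and any $0<c\le L$. If the sequence generated by Algorithm 1 has a cluster point $\bar x$, then*

(1) *$\bar x$ is a local weak Pareto minimum relative to $Y$, and hence of (P) if $X=Y$;*

(2) *the whole sequence converges to $\bar x$, and*

$$\|x^{k+1}-\bar x\|\le\|x^k-\bar x\|^{q/q_0}\quad\text{for all sufficiently large }k.$$

*Proof.* With the uniform constants of Section 4, put

$$q_1=2N_1/\gamma,\qquad q_0=\max\{N_0,\ 2q_1^2/\gamma\}.$$

Note that $q>q_0>q_1>N_1$. Item 1 follows from Theorems 6.1 and 4.1.

For Item 2, let $\rho_k=\min_i\{f_i(x^k)-f_i(\bar x)\}$. Then $\rho_k\downarrow0$, and (6.1) gives

$$\rho_{k+1}+c\,r_k^q\le\rho_k-\Delta_k.\tag{6.2}$$

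If some $\rho_k$ vanishes, the sequence is constant from that index on, and there is nothing to prove. Assume that all $\rho_k$ are positive. Then some step is nonzero, and by Proposition 3.1(1) all later iterates are strictly feasible. In particular, they and $\bar x$ belong to $Y$.

Choose $\delta\le1/2$ such that $B(\bar x,\delta)$ lies in the neighborhood given by Lemma 4.2. Let $k$ be large, with $x^k\in B(\bar x,\delta)$. That lemma gives $y\in Y$ with

$$F_{x^k}(y)\le-\rho_k,\qquad\|y-x^k\|\le\rho_k^\gamma\le1/2.$$

Set

$$t=\big(2^qL\rho_k^{\gamma q}\big)^{1/N_1}.$$

Since $q>N_1$, for large $k$ we have $t\le\rho_k^\gamma$, and $t$ is small enough for Lemma 4.1. Let $z$ be the point that this lemma associates with $y$. Then $\|z-x^k\|\le2\rho_k^\gamma$, and so

$$L\|z-x^k\|^q\le t^{N_1}\le-h(z).$$

Proposition 3.1(2) now yields

$$-\Delta_k\le F_{x^k}(y)+F_y(z)+t^{N_1}\le-\rho_k+2t.$$

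The number $t$ is a constant multiple of $\rho_k^{2q/q_1}$, and $q>q_1$. By (6.2), there is therefore $k_0$ such that

$$\rho_{k+1}+c\,r_k^q\le\rho_k^{q/q_1}\le\rho_k/2\quad\text{whenever }k\ge k_0\text{ and }x^k\in B(\bar x,\delta).\tag{6.3}$$

For these indices, $r_k\le c^{-1/q}\rho_k^{1/q_1}$. Starting from such an index $k$, the steps up to and including a first exit from the ball have total length at most $K\rho_k^{1/q_1}$, where $K=c^{-1/q}/(1-2^{-1/q_1})$.

Since $\bar x$ is a cluster point, some $k\ge k_0$ satisfies $\|x^k-\bar x\|+K\rho_k^{1/q_1}<\delta$. No exit can occur after this index. Hence the sequence has finite length and converges to $\bar x$, with

$$\|x^k-\bar x\|\le K\rho_k^{1/q_1}\quad\text{for all large }k.$$

Finally, (6.3) and the first inequality of Lemma 4.2 give

$$\|x^{k+1}-\bar x\|\le K\rho_k^{q/q_1^2}\le K\|x^k-\bar x\|^{\gamma q/q_1^2}.$$

The last exponent is at least $2q/q_0$, which proves Item 2. □

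**Corollary 6.1.** *Let $C$ be compact, convex and semialgebraic. Let the data be real analytic near $C$, and suppose $X=Y$. For every sufficiently large integer $q$, Algorithm 1 with the Taylor models of Example 3.2 converges Q-superlinearly, from every feasible starting point, to a local weak Pareto minimum of (P).*

*Proof.* The restrictions of the data to $C$ are globally subanalytic. By compactness, the subproblems have solutions and the sequence has a cluster point. Theorem 6.2 applies. □

The next theorem also covers low orders, including $q=2$.

**Theorem 6.3.** *For every definable family of problems (P) and every rational $q>1$, there is $N$, depending only on the family and on $q$, with the following property. Under (A) and (B), every sequence generated by Algorithm 1 and every ball $B(a,R)$ satisfy*

$$\sum_{k:\ x^{k+1}\in B(a,R)}\min\{r_k,R\}\le N\theta R.\tag{6.4}$$

*Consequently, either $\|x^k\|\to\infty$, or the sequence has finite length and converges. If $X\subset B(a,R)$, then*

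$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le2N\theta R.\tag{6.5}$$

*Proof.* The sets (3.1) are of the form considered in Theorem 5.1, in dimension $n+1$ and with $c$ as an additional parameter. Put $v^k=f(x^k)-\Delta_k\mathbf 1$. By (6.1), $v^{k+1}\le f(x^{k+1})\le v^k$.

Let $s_k=\min\{r_k,R\}$ and $z^k=(x^{k+1},s_k)$. Proposition 3.2, applied at $y=x^k$ and at $y=x^{k+1}$, gives

$$z^k\in S(v^k),\qquad \operatorname{dist}(z^k,S(v^l))\ge\frac{s_k}{1+\theta}\quad\text{for all }l>k.$$

If $x^{k+1}\in B(a,R)$, then $z^k\in B((a,0),2R)$. Take finitely many such indices $k_1<\dots<k_K$, and apply Theorem 5.1 to the levels $v^{k_1},\dots,v^{k_K},v^{k_K+1}$. With its constant $N'$, we obtain

$$\sum_ls_{k_l}\le2(1+\theta)N'R\le4N'\theta R.$$

This proves (6.4). If $X\subset B(a,R)$, then $r_k\le2s_k$, and (6.5) follows.

Suppose that $\bar x$ is a cluster point, and use (6.4) for $B(\bar x,2)$. Choose $k_0$ such that the terms with $k\ge k_0$ sum to less than $1$. If $K>k_0$ and $x^K\in B(\bar x,1)$, backward induction shows that $x^{k_0},\dots,x^K\in B(\bar x,2)$ and that $\sum_{k_0\le k<K}r_k<1$. Since $K$ can be arbitrarily large, the length is finite. □

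**Corollary 6.2.** *In Theorem 6.3, let $C\subset B(a,R)$ be convex. Suppose that the data and the approximations are $C^1$ in $x$ near $C$, and that the errors in (A) and (B) have $x$-gradients of norm at most $L'\|x-y\|^{q-1}$. For every $K\ge1$, there are $x\in\{x^1,\dots,x^K\}$ and $(\alpha,\beta)\in\Sigma_{m+p}$ such that*

$$\operatorname{dist}\Big(0,\sum_{i\in I}\alpha_i\nabla f_i(x)+\sum_{j\in J}\beta_j\nabla h_j(x)+N_C(x)\Big)\le L'\Big(\frac{2N\theta R}{K}\Big)^{q-1}$$

*and $\sum_j\beta_j|h_j(x)|\le L(2N\theta R/K)^q$. Here $N_C$ is the normal cone of $C$.*

*Proof.* By (6.5), some $k<K$ has $r_k\le2N\theta R/K$. The point $x=x^{k+1}$ minimizes $\max_{i,j}\{\mathscr U_i(\cdot,x^k)+\Delta_k,\mathscr H_j(\cdot,x^k)\}$ over $C$, with value $0$. The last argument in the proof of Theorem 6.1 gives $(\alpha,\beta)\in\Sigma_{m+p}$ with $\beta_j\mathscr H_j(x,x^k)=0$ and

$$0\in\sum_i\alpha_i\nabla_x\mathscr U_i(x,x^k)+\sum_j\beta_j\nabla_x\mathscr H_j(x,x^k)+N_C(x).$$

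Replacing the approximations by the data changes the gradients by at most $L'r_k^{q-1}$ and the constraint values by at most $Lr_k^q$. □

**Remark 6.1.** Summing (6.1) alone gives the residual bound $O(K^{-(q-1)/q})$, the usual rate for methods of this order; compare [7, 19]. Corollary 6.2 multiplies the exponent by $q$. In exchange, it needs definability, and its constant depends on the family, in particular on the dimension.

## 7. TEST PROBLEMS

In the following problems, the iterates can be described exactly. All have one objective. Except in Example 7.3, we use Example 3.1 with $c=1$.

**Example 7.1** (the order of convergence). Let $C=[-1,1]$, $f(x)=x$ and $h(x)=-x^d$, with an integer $d\ge2$. Suppose that $d$ is odd or that $q\le d$. Start from $x^0>0$ with $q(x^0)^{q-1}<1$.

For $0<y\le x^0$, the set $X_y=\{x\in C\mid|x-y|^q\le x^d\}$ contains only positive numbers, and $\mathscr U_y$ is increasing on $[0,1]$. Therefore

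$$0<x^{k+1}<x^k,\qquad x^{k+1}=(x^k-x^{k+1})^{q/d},$$

and $x^k\to0$. We draw three conclusions.

- If $d$ is odd and $q>d$, then $x^{k+1}\sim(x^k)^{q/d}$. The limit is the minimum, and it has no KKT multiplier. The linear growth of the order in Theorem 6.2 is thus optimal.
- If $q\le d$, then $x^{k+1}\ge x^k/2$, so the convergence is not superlinear.
- If $d$ is even and $q\le d$, then $X=Y=[-1,1]$. The limit is a Fritz John point but not a local minimum.

**Example 7.2** (the size of the threshold). Let $d\ge3$ be odd and $C=\{x\in\mathbb R^n\mid\|x\|\le1/2\}$. Take

$$f(x)=-x_1,\qquad h_j(x)=x_{j+1}-x_j^d\quad(j<n),\qquad h_n(x)=-x_n^d.$$

The points with $x_1>0$ small and $x_{j+1}=x_j^d/2$ are strictly feasible. Hence the origin is not a local minimum relative to $Y$.

For $y=0$, each $x\in X_y$ satisfies $\|x\|^q\le x_n^d\le\|x\|^{d^n}$. If $q<d^n$, this forces $x=0$, and the algorithm cannot leave the origin. Thus $q_0\ge d^n$ for this problem.

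**Example 7.3** (the lower bound in (B)). On $C=\{x\in\mathbb R^3\mid\|x\|\le2\}$, let $f(x)=x_3$ and $h=0$. With $W(y)=(-y_2,y_1,-y_3)$, take

$$\mathscr U(x,y)=x_3-y_3+\tfrac12\|x-y\|^2,\qquad\mathscr H(x,y)=\|W(y)\times(x-y)\|^2.$$

These polynomials are convex in $x$ and satisfy the hypotheses of [12, Theorem 5.2]. They also satisfy (A) and the upper bound in (B), with $q=2$.

From $x^0=(1,0,1/2)$, consider the recursion

$$x^{k+1}=x^k+\tau_kW(x^k),\qquad\tau_k=x_3^k/\|x^k\|^2.$$

Each step multiplies $x_3$ by $1-\tau_k$, multiplies $x_1^2+x_2^2$ by $1+\tau_k^2$, and rotates $(x_1,x_2)$ by $\arctan\tau_k$. Since $0<\tau_k\le x_3^k$, we have $\sum\tau_k^2\le\sum(x_3^k-x_3^{k+1})\le1/2$. The points therefore stay in $C$, and they are the unique iterates of Algorithm 1.

As $\tau_k\to0$, we get $x_3^k\to0$, which forces $\sum\tau_k=\infty$. The cluster points fill a circle. So convergence can fail under the hypotheses of [12], even for polynomial data.

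**Example 7.4** (the uniform rate). Let $C=[0,1]$, $p=0$ and $f(x)=\varepsilon x$, with $0<\varepsilon<1$. From $x^0=1$, the iterates are $x^k=1-k(\varepsilon/q)^{1/(q-1)}$ as long as this number is positive. For $\varepsilon=q(2K)^{-(q-1)}$ and large $K$, the points $x^1,\dots,x^K$ are interior and have residual $\varepsilon$. The exponent in Corollary 6.2 is therefore optimal over this family.

## 8. CONCLUSION

For continuous data definable in a polynomially bounded o-minimal structure, and approximations of rational order $q>1$, the sequential upper approximation method converges whenever it has a cluster point. On bounded domains, its length is bounded independently of the starting point. Above a finite order, the convergence is superlinear and the limit is a local weak Pareto minimum relative to the closure of the strictly feasible set. These results require neither convexity nor a constraint qualification.

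Our proofs do not give explicit values of $q_0$ and $N$. They also leave open whether the uniform length bound holds in every o-minimal structure.

## REFERENCES

[1] D. Alessandrini, Logarithmic limit sets of real semi-algebraic sets, Adv. Geom. 13 (2013), 155–190.

[2] A. Anandkumar, R. Ge, Efficient approaches for escaping higher order saddle points in non-convex optimization, Proc. Mach. Learn. Res. 49 (2016), 81–102.

[3] A. Auslender, R. Shefi, M. Teboulle, A moving balls approximation method for a class of smooth constrained minimization problems, SIAM J. Optim. 20 (2010), 3232–3259.

[4] J. Bolte, A. Daniilidis, O. Ley, L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, Trans. Amer. Math. Soc. 362 (2010), 3319–3363.

[5] J. Bolte, E. Pauwels, Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs, Math. Oper. Res. 41 (2016), 442–465.

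[6] B. Bukh, J. Matoušek, Erdős–Szekeres-type statements: Ramsey function and decidability in dimension 1, Duke Math. J. 163 (2014), 2243–2270.

[7] L. Calderón, M.A. Diniz-Ehrhardt, J.M. Martínez, On high-order model regularization for multiobjective optimization, Optim. Methods Softw. 37 (2022), 175–191.

[8] C. Cartis, N.I.M. Gould, Ph.L. Toint, Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints, SIAM J. Optim. 30 (2020), 513–541.

[9] A. Daniilidis, D. Drusvyatskiy, Sweeping by a tame process, Ann. Inst. Fourier 67 (2017), 2201–2223.

[10] L. van den Dries, T-convexity and tame extensions II, J. Symbolic Logic 62 (1997), 14–34.

[11] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996), 497–540.

[12] A. Fadil, A. Ghazi, A. Roubi, Sequential upper approximation method for solving multiobjective optimization problems, J. Appl. Numer. Optim. 8 (2026), 233–251.

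[13] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263–265.

[14] A.D. Ioffe, Regular points of Lipschitz functions, Trans. Amer. Math. Soc. 251 (1979), 61–69.

[15] C. Josz, Global convergence of the gradient method for functions definable in o-minimal structures, Math. Program. 202 (2023), 355–383.

[16] K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier 48 (1998), 769–783.

[17] B.R. Marks, G.P. Wright, A general inner approximation algorithm for nonconvex mathematical programs, Oper. Res. 26 (1978), 681–683.

[18] C. Miller, Expansions of the real field with power functions, Ann. Pure Appl. Logic 68 (1994), 79–94.

[19] Y. Nabou, I. Necoara, Moving higher-order Taylor approximations method for smooth constrained minimization problems, arXiv:2402.15022.

[20] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

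[21] N.V. Tuyen, M.N. Dao, T.V. Nghi, A proximal subgradient algorithm for constrained multiobjective DC-type optimization, arXiv:2512.24717.

[22] J. Xu, G. Li, T.K. Pong, Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods, arXiv:2610.26263.

[23] Y. Zhou, Z. Wang, Y. Liang, Convergence of cubic regularization for nonconvex optimization under KŁ property, Advances in Neural Information Processing Systems 31, 2018.
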